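# Alliances of highway users under the nucleolus: lines, trees and vehicle classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Owen value, unions of highway users never pay more by forming an alliance. This paper studies the same question for the nucleolus, in generalized highway problems where some union uses every section. If the highway is a line and each union uses a connected part of it, we prove that no alliance pays more than its members did before. If it is a tree with $\ell$ terminals and routes are again connected, an alliance pays at most $2\ell-3$ times as much, whatever the costs and the number of users. Every tree with $\ell\ge3$, once cut into enough sections, admits a factor arbitrarily close to $\ell-1$. For $n$ unions with arbitrary routes the factor is at most $n/2$, and this bound is asymptotically attained. Finally, two classes of vehicles on a line are enough to make an alliance harmful.

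## 1. Introduction

This paper asks whether groups of highway users gain by negotiating their tolls together when costs are allocated by the nucleolus. The answer depends on the shape of the highway.

Highway games extend airport games by letting users enter and leave at different points. Kuipers et al. (2013) compute their Shapley value and nucleolus. Sudhölter and Zarzuelo (2017) characterize both solutions and allow disconnected routes, and Çiftçi et al. (2010) study related games on graphs with cycles. None of these works concerns alliances of groups of users.

For airport games with a priori unions, Vázquez-Brage et al. (1997) show that an alliance of airlines never raises their total fee under the value of Owen (1977). Gómez-Rodríguez et al. (2024), whose model we follow, extend this to every generalized highway problem. They also show that the property fails for the coalitional Tijs value, which is one of their reasons for introducing a new value. They leave the nucleolus aside because of its computational complexity.

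Less is known about mergers under the nucleolus. The analyses of collusion by Haller (1994) and Segal (2003) concern linear values. Legros (1987) studies disadvantageous syndicates under the nucleolus in market games, and Knudsen and Østerdal (2012) give possibility and impossibility results on merging and splitting for core allocation rules. In an airport game an alliance amounts to deleting all its members but the largest, so the population monotonicity of the nucleolus (Sönmez, 1994) settles the question there. On a highway, routes are not nested, and that reduction is unavailable.

We assume throughout that some union uses every section. On a line with one class of vehicles, a single end-to-end trip guarantees this. The union of heavy 2 vehicles considered by Gómez-Rodríguez et al. (2024) for the Spanish AP-9 is also such a union.

Our first contribution is an upper bound for tree networks in which each union has a connected route. An alliance pays at most $h$ times what its members paid, where $h$ is the number of stretches between consecutive junctions or terminals. A line has $h=1$, so there no alliance is harmful. The alliance may have any size, and its own route need not be connected.

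Our second contribution locates the limits of this guarantee. A tree with $\ell$ terminals has $h\le 2\ell-3$, and its subdivisions admit factors approaching $\ell-1$. The bound is therefore sharp within a factor of two, and lines are the only shapes of tree on which alliances are always safe. For arbitrary routes, the worst factor with $n$ unions is asymptotic to $n/2$.

Section 2 introduces the model and Section 3 proves the results. Section 4 treats a linear highway with two vehicle classes, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Cost games and generalized highway problems

A *cost game* is a pair $(N,c)$, with $N$ finite, $c\colon2^N\to\mathbb R$ and $c(\emptyset)=0$. It is *concave* if $c$ is submodular, that is, $c(S\cup S')+c(S\cap S')\le c(S)+c(S')$ for all $S,S'\subseteq N$. We write $x(S)=\sum_{i\in S}x_i$.

The *excess* of $S$ at $x$ is $e(S,x)=c(S)-x(S)$. The *nucleolus* $\nu(N,c)$ of a concave game is the vector with $x(N)=c(N)$ whose excesses, in nondecreasing order, are lexicographically largest. It depends continuously on $c$ (Schmeidler, 1969).

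**Theorem 2.1** (Maschler et al., 1971). *The nucleolus of a concave cost game is the only vector $x$ with $x(N)=c(N)$ such that, for all distinct $i,j\in N$,*
$$\min\{e(S,x)\mid i\in S,\ j\notin S\}=\min\{e(S,x)\mid j\in S,\ i\notin S\}.$$

A *generalized highway problem* is a tuple $\Gamma=(N,K,C,T)$. Here $K$ is a finite set of sections, $C(t)\ge0$ is the cost of section $t$, and $T(i)\subseteq K$ is the nonempty set of sections used by agent $i\in N$. With $T(S)=\bigcup_{i\in S}T(i)$ and $C(X)=\sum_{t\in X}C(t)$, the associated game is $c(S)=C(T(S))$. It is concave.

### 2.2. A priori unions and alliances

Let $P=\{P_j\}_{j\in M}$ be a partition of $N$ into *a priori unions*, which may be singletons. The *route* of union $j$ is $T_j=T(P_j)$. The *quotient game* is given by $c_P(S)=C(\bigcup_{j\in S}T_j)$ for $S\subseteq M$.

Union $j$ pays $\nu_j(P):=\nu_j(M,c_P)$. Our results do not depend on how it divides this amount among its members.

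An *alliance* is a set $A\subseteq M$, with $|A|\ge2$, that merges into one union $\alpha$ with route $T_\alpha=\bigcup_{j\in A}T_j$. We denote the new partition by $P^*$ and put $\nu_A(P)=\sum_{j\in A}\nu_j(P)$. The alliance is *harmful* if $\nu_\alpha(P^*)>\nu_A(P)$.

**Definition 2.1.** A union $r$ is a *through union* if $T_r=K$.

If $P$ has a through union $r$, then $P^*$ has one too: $\alpha$ if $r\in A$, and $r$ otherwise.

**Definition 2.2.** The pair $(\Gamma,P)$ is a *problem on a tree* $G$ if $K$ is the set of edges of $G$ and every route $T_j$, $j\in M$, is connected.

The *terminals* of $G$ are its vertices of degree one, and its *junctions* are those of degree at least three. A *stretch* is a maximal path whose inner vertices have degree two. A *line* is a tree without junctions.

For $X\subseteq K$, let $h(X)$ be the number of stretches with a section in $X$. If $X$ is nonempty and connected, then
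$$h(X)-1=\sum_v\bigl(\deg_X(v)-1\bigr),\tag{1}$$
where $v$ runs over the junctions touched by $X$. Indeed, the incidences within $X$ between these stretches and junctions form a tree. A tree with $\ell$ terminals has at most $\ell-2$ junctions, so $h(K)\le2\ell-3$.

## 3. Main results

We first describe the nucleolus by conditions on sets of sections. We then compare two vectors that satisfy such conditions, deduce the upper bound, and construct harmful alliances.

### 3.1. The nucleolus

Fix a through union $r$. For $X,D\subseteq K$ and $x\in\mathbb R_+^{M\setminus\{r\}}$, define
$$M[X]=\{j\in M\setminus\{r\}\mid T_j\subseteq X\},\qquad s_x(X)=C(X)-x(M[X]),\qquad \rho_x(D)=\min_{X\supseteq D}s_x(X).$$
The *slack* $s_x(X)$ is the part of the cost of $X$ left unpaid by the unions in $M[X]$.

The function $s_x$ is submodular, because the indicator of $T_j\subseteq X$ is supermodular in $X$. Hence $s_x$ and $\rho_x$ are subadditive whenever $s_x\ge0$. In a problem on a tree, $s_x(X)$ is the sum of the slacks of the connected components of $X$.

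A through union is a veto player of the dual game. The next proposition therefore restates, in terms of sections, the procedure of Arin and Feltkamp (1997) for veto-rich games. We include a proof for completeness.

**Proposition 3.1.** *Let $r$ be a through union. There is a unique $x\in\mathbb R_+^{M\setminus\{r\}}$ such that*
$$x_j=\rho_x(T_j)\quad\text{for all }j\ne r.\tag{2}$$
*It satisfies $\nu_j(P)=x_j$ for $j\neq r$, $\nu_r(P)=s_x(K)$, and $s_x\ge0$. If all section costs are positive, then $s_x(X)>0$ for every nonempty $X$.*

*Proof.* Start from $x=0$, raise all coordinates at unit speed, and stop $j$ as soon as $x_j=\rho_x(T_j)$. If $X$ attains this minimum, every moving union in $M[X]$ stops at the same moment, so $s_x(X)$ no longer changes. The slack of a set decreases only while it contains the route of a moving union, and during that period it is at least the current time. Thus the equality persists for stopped unions, and the process ends at a solution of (2).

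Let $x$ be any nonnegative solution of (2). Then $s_x(X)\ge x_j$ for $j\in M[X]$, and $s_x(X)=C(X)$ if $M[X]=\emptyset$. So $s_x\geq 0$.

Put $x_r=s_x(K)$. This makes $x(M)=C(K)$ and $x_r\geq x_j$ for all $j$. A nonempty coalition $S$ without $r$ has excess at least $s_x(\bigcup_{j\in S}T_j)\ge\max_{j\in S}x_j$. A coalition $S$ with $r$ has excess $x(M\setminus S)$.

Take two distinct unions, labelled so that $i\ne r$ and $x_i\le x_j$. By the preceding paragraph, every coalition containing exactly one of them has excess at least $x_i$. This value is attained by $M\setminus\{i\}$. It is also attained by a coalition containing $i$ and not $j$:

- If $j\neq r$ and $x_j=x_i$, take $M\setminus\{j\}$.
- Otherwise take $M[X]$, where $X$ attains $\rho_x(T_i)$.

By Theorem 2.1, $x$ is the nucleolus, which also gives uniqueness.

Finally, let all costs be positive. If $x_j=0$ for some $j\ne r$, a set $X$ attaining $\rho_x(T_j)$ has zero slack and all unions in $M[X]$ pay zero. This gives $C(X)=0$, a contradiction. Hence all payments, and all slacks of nonempty sets, are positive. ∎

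### 3.2. Comparing two payment vectors

Call a family of sets $X_1,\dots,X_q\subseteq K$ *acyclic* if the graph joining those that share a section is a forest. We root each component of this forest and number parents before their children. Let $I_k$ be the intersection of $X_k$ with its parent, with $I_k=\emptyset$ for a root. Thus $I_k=X_k\cap(X_1\cup\dots\cup X_{k-1})$.

**Lemma 3.1.** *Let $x\ge0$ satisfy $s_x\ge0$, and let $X_1,\dots,X_q$ be acyclic. Put $V=\bigcup_kX_k$ and $S=\bigcup_kM[X_k]$. Then*
$$C(V)-x(S)\ \ge\ \sum_{k=1}^q\bigl(\rho_x(X_k)-\rho_x(I_k)\bigr).$$

*Proof.* Let $\tilde s(Y)=C(Y)-x(S\cap M[Y])$, so that $\tilde s\ge s_x\ge0$. We construct sets $V=Y_q\supseteq\dots\supseteq Y_0$ with $Y_k\supseteq X_1\cup\dots\cup X_k$.

Given $Y_k$, let $E$ be the union of $X_k$ and its descendants, and let $R\supseteq I_k$ attain $\rho_x(I_k)$. Define
$$Y_{k-1}=Y_k\setminus(E\setminus R),\qquad R'=R\cup(Y_k\cap E).$$
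The other sets of the family meet $E$ only within $I_k\subseteq R$. Hence $Y_{k-1}$ contains $X_1,\dots,X_{k-1}$.

Consider a union in $S$ whose route lies in $Y_k$ but not in $Y_{k-1}$. It uses a section of $E\setminus R$, so its route lies in $X_k$ or in a descendant of $X_k$. It therefore belongs to $M[R']\setminus M[R]$. Since $Y_k\setminus Y_{k-1}=R'\setminus R$ and $R'\supseteq X_k$,
$$\tilde s(Y_k)-\tilde s(Y_{k-1})\ge s_x(R')-s_x(R)\ge\rho_x(X_k)-\rho_x(I_k).$$
Sum over $k$ and use $\tilde s(Y_0)\ge0$. ∎

The following lemma is the main step. Its hypotheses are symmetric in $x$ and $y$, and the induction exchanges their roles.

**Lemma 3.2.** *Consider a problem on a tree with through union $r$. Let $A\subseteq M$, and let $X\subseteq K$ be nonempty and connected. Suppose that $x,y\in\mathbb R_+^{M\setminus\{r\}}$ satisfy the following conditions.*

1. *The slacks $s_x$ and $s_y$ are positive on all nonempty subsets of $K$.*
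2. *For each $j\in M[X]\setminus A$, we have $x_j\le\rho_x(T_j)$, with equality if $x_j<y_j$, and $y_j\le\rho_y(T_j)$, with equality if $y_j<x_j$.*

*Then*
$$\rho_y(X)\le h(X)\,s_x(X)+b(X),\qquad\text{where } b(X)=\sum_{j\in A\cap M[X]}|x_j-y_j|.$$

*Proof.* We use induction on $|X|$. The plan is to cover the routes of the unions that pay less under $y$ by an acyclic family, and to apply the induction hypothesis to its overlaps.

*Step 1: restriction to $X$.* For $Y\subseteq X$, put
$$\sigma(Y)=\min_{Z\subseteq K\setminus X}s_y(Y\cup Z),\qquad \varphi(Y)=\sigma(Y)+y(M[Y]).$$
Then $\sigma(X)=\rho_y(X)$, $\sigma(\emptyset)=0$, $\sigma(Y)>0$ for $Y\neq\emptyset$, and $\varphi\le C$.

The function $\varphi$ is a partial minimum of the submodular function $W\mapsto C(W)-y(M[W]\setminus M[X])$, so it is submodular. Equivalently,
$$\sigma(Y\cup Y')+\sigma(Y\cap Y')\le\sigma(Y)+\sigma(Y')-y\bigl(M[Y\cup Y']\setminus(M[Y]\cup M[Y'])\bigr).\tag{3}$$
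In particular, $\sigma$ is submodular and subadditive.

*Step 2: bottlenecks.* Let $U=\{j\in M[X]\setminus A\mid y_j<x_j\}$. For $j\in U$, the minimum of $\sigma(Y)$ over $T_j\subseteq Y\subseteq X$ is $\rho_y(T_j)=y_j$. Let $B_j$ be an inclusion-minimal minimizer.

The set $B_j$ is connected. To see this, let $Z$ attain $\sigma(B_j)$, and let $W$ be the component of $B_j\cup Z$ containing $T_j$. Then $\sigma(W\cap X)\le s_y(W)\le y_j$. Hence $B_j=W\cap X$, which is an intersection of two subtrees.

Call the inclusion-maximal sets among the $B_j$ *bottlenecks*. We claim:

(a) *If three distinct bottlenecks share a section, none is contained in the union of the other two.*

For $i,j\in U$ we have $\sigma(B_i\cup B_j)\ge\sigma(B_i)$, so submodularity gives $\sigma(B_i\cap B_j)\le y_j$. In particular, $T_j\subseteq B_i$ implies $B_j\subseteq B_i$.

Suppose now that $B_i,B_j,B_k$ are distinct bottlenecks with $B_j\subseteq B_i\cup B_k$. Then $T_j$ lies in neither $B_i$ nor $B_k$. Applying (3) to $B_i\cap B_j$ and $B_k\cap B_j$ gives
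$$y_j+\sigma(B_i\cap B_j\cap B_k)\le y_j+y_j-y_j.$$
The triple intersection is therefore empty, which proves (a).

*Step 3: blocks.* Consider the equivalence relation on bottlenecks generated by touching a common junction. Call the union of an equivalence class a *block*. Blocks are connected, and no junction is touched by two blocks. We prove three further properties.

(b) *The intersection of a block with a stretch $Q$ is contained in a single bottleneck of that block.*

This is clear if the class has one member. Otherwise every member touches a junction, so each one that meets $Q$ does so in a segment starting at a junction at an end of $Q$. If all these segments start at the same end, take the longest. If not, a chain of members linked at junctions joins the two ends of $Q$. Since $G$ is a tree, one member of this chain contains $Q$.

It follows that no block is contained in another. This is immediate for a block that touches a junction. Any other block is a single bottleneck within one stretch, and (b) and maximality apply.

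(c) *No section belongs to three blocks.*

Suppose that a section of the stretch $Q$ does. Then three bottlenecks from different blocks contain it. Among them, choose one that reaches farthest along $Q$ in each direction, and let $B$ be one that was not chosen. If $B$ touched a junction at an end of $Q$, so would a chosen bottleneck, which is impossible. Thus $B\subseteq Q$, and $B$ is covered by the other two. This contradicts (a).

(d) *The blocks form an acyclic family. A nonempty intersection $I$ of two blocks is a path within one stretch, is a proper subset of $X$, and satisfies $\sigma(I)=s_y(I)$.*

The set $I$ is connected and touches no junction, so it is a path within one stretch. Each of the two blocks extends beyond $I$. They cannot both extend at the same end, because the next section would then belong to $I$. So they extend to opposite sides.

By (c), every other block misses $I$ and thus lies on one side of it. The link between the two blocks is therefore on no cycle. Moreover, every vertex of $I$ has degree two and both its sections belong to $X$. Hence $s_y(I\cup Z)=s_y(I)+s_y(Z)$ for $Z\subseteq K\setminus X$, which gives $\sigma(I)=s_y(I)$.

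*Step 4: the estimate.* Let $X_1,\dots,X_q$ be the blocks, with $I_k$, $V$ and $S$ as in Lemma 3.1. We allow $q=0$. Note that $U\subseteq S$.

Submodularity of $\varphi$ and the bound $\varphi\le C$ give
$$\varphi(X)\le C(X\setminus V)+\sum_k\bigl(\varphi(X_k)-\varphi(I_k)\bigr).$$
Also $y(S)=\sum_k\bigl(y(M[X_k])-y(M[I_k])\bigr)$. Subtracting $y(M[X])$ and using (d), we obtain
$$\rho_y(X)\le C(X\setminus V)-y(M[X]\setminus S)+\sum_k\bigl(\sigma(X_k)-s_y(I_k)\bigr).$$
Lemma 3.1, on the other hand, gives
$$s_x(X)\ge C(X\setminus V)-x(M[X]\setminus S)+\sum_k\bigl(\rho_x(X_k)-\rho_x(I_k)\bigr).$$
Consequently,
$$\rho_y(X)-s_x(X)\le\sum_k\bigl(\sigma(X_k)-\rho_x(X_k)\bigr)+\sum_k\bigl(\rho_x(I_k)-s_y(I_k)\bigr)+\sum_{j\in M[X]\setminus S}(x_j-y_j).\tag{4}$$

We bound the three sums in turn. By (b), the block $X_k$ is the union of at most $h(X_k)$ bottlenecks $B_j$. Each of them satisfies
$$\sigma(B_j)=y_j<x_j\le\rho_x(X_k)\le s_x(X).$$
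Thus $\sigma(X_k)-\rho_x(X_k)\le(h(X_k)-1)\,s_x(X)$. Different blocks touch different junctions, so by (1) the first sum is at most $(h(X)-1)\,s_x(X)$.

Each nonempty $I_k$ is connected, is smaller than $X$, and has $h(I_k)=1$. The induction hypothesis, with $x$ and $y$ exchanged, gives $\rho_x(I_k)-s_y(I_k)\le b(I_k)$. An empty $I_k$ contributes zero.

In the third sum only members of $A$ can contribute positively, because $U\subseteq S$. By (c), the sets $M[I_k]$ are pairwise disjoint subsets of $S$. The second and third sums together are therefore at most $b(X)$. Substituting in (4) completes the proof. ∎

### 3.3. Alliances on lines and trees

**Theorem 3.1.** *Consider a problem on a tree with $h$ stretches and with a through union. Every alliance $A$ satisfies*
$$\nu_\alpha(P^*)\le h\,\nu_A(P).$$
*In particular, if the tree is a line, no alliance is harmful.*

*Proof.* By continuity we may assume that all costs are positive. Let $r$ be a through union, let $x$ solve (2), and write $p=\nu_A(P)$ and $p^*=\nu_\alpha(P^*)$.

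For $j\neq r$, put $y_j=\nu_j(P^*)$ if $j\notin A$, and $y_j=0$ if $j\in A$. Both $x$ and $y$ are thus indexed by the original unions, whose routes are connected.

*Case $r\in A$.* Here $s_y$ is the slack function of the problem after the alliance, with through union $\alpha$. By Proposition 3.1, the hypotheses of Lemma 3.2 hold for $X=K$. Hence
$$p^*=\rho_y(K)\le h\,\nu_r(P)+x(A\setminus\{r\})\le hp.$$

*Case $r\notin A$.* We may assume $p^*>p$. For each $j\in A$, choose a set attaining $\rho_x(T_j)$, and let $W$ be the union of these sets. Then $W\supseteq T_\alpha$, and $s_x(W)\le p$ by subadditivity. In particular, $x_j\le p$ for all $j\in M[W]$.

Let $s^*$ be the slack function after the alliance. We have $s_y(Y)=s^*(Y)+p^*\ge2p^*$ if $Y\supseteq T_\alpha$, and $s_y(Y)=s^*(Y)$ otherwise. So $s_y$ is positive on nonempty sets, and $y_j\le\rho_y(T_j)$ for $j\notin A\cup\{r\}$.

Let $j\in M[W]\setminus A$ satisfy $y_j<x_j$. Choose $Y\supseteq T_j$ with $s^*(Y)=y_j$. Since $y_j<p^*$, the set $Y$ does not contain $T_\alpha$. Thus $s_y(Y)=y_j$ and $\rho_y(T_j)=y_j$.

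Lemma 3.2 therefore applies to every component $X$ of $W$. Summing over these components,
$$2p^*\le\rho_y(W)\le\sum_X\rho_y(X)\le h\,s_x(W)+p\le(h+1)p.$$
Hence $p^*\le(h+1)p/2\le hp$. ∎

**Remark 3.1.** Under the Owen value, allies gain only if they share a section (Gómez-Rodríguez et al., 2024). The nucleolus can also reward allies with disjoint routes. Take a line with two sections of cost $1$, one through user, and two local users on each section. By (2), each local user pays $1/3$. If two local users from different sections ally, their joint payment falls from $2/3$ to $1/2$.

### 3.4. Harmful alliances

All our lower bounds come from one construction. Fix integers $m_i\ge2$ and $k_i\ge1$ for $i=1,\dots,q$. Put
$$\gamma_i=\frac{m_ik_i}{k_i+1}-1\ge0,\qquad H_{-1}=1,\qquad H_0=2,\qquad H_i=H_{i-1}+\gamma_1\cdots\gamma_i.$$

**Definition 3.1.** The *layered problem* has nested sets of sections $K_0\subset K_1\subset\dots\subset K_q=K$, with costs and unions as follows.

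- The set $K_0$ has total cost $2$ and is the route of one union $z$.
- The set $K_i\setminus K_{i-1}$ consists of $m_i$ sections, each of cost $k_iH_{i-1}$. For each of these sections $t$, there are $k_i$ unions with route $K_{i-1}\cup\{t\}$. These unions form layer $i$.
- There is one further union $r$, with route $K$.

**Proposition 3.2.** *In a layered problem with $q\geq 2$ even, the alliance $A=\{z,r\}$ satisfies*
$$\nu_A(P)=1+H_{q-1},\qquad\nu_\alpha(P^*)=H_q.$$
*It is therefore harmful if and only if $\gamma_1\cdots\gamma_q>1$.*

*Proof.* The alliance simply removes $z$ from the problem. We solve (2) layer by layer, writing $\beta_i$ for the slack of $K_i$. Before the alliance, $z$ pays $1$ and $\beta_0=1$. After it, $\beta_0=2$.

Suppose that $\beta_{i-1}\le H_{i-1}$, and charge each union of layer $i$ the amount
$$\varepsilon_i=\frac{\beta_{i-1}+k_iH_{i-1}}{k_i+1}\ge\beta_{i-1}.$$
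The set formed by $K_{i-1}$ and $u$ of the new sections has slack $\beta_{i-1}+u(\varepsilon_i-\beta_{i-1})$. A set $X\subseteq K_i$ not containing $K_{i-1}$ has slack at least that of $X\cap K_{i-1}$. So the minima in (2) are unchanged for earlier unions and equal $\varepsilon_i$ for the new ones. Moreover,
$$\beta_i=\beta_{i-1}+m_i(\varepsilon_i-\beta_{i-1})=H_{i-1}+\gamma_i(H_{i-1}-\beta_{i-1}).$$

This recursion sends $H_{i-1}$ to $H_{i-1}$, and $H_{i-2}$ to $H_i$. By induction, $\beta_i=H_{i-1}$ before the alliance and $\beta_i=H_i$ after it when $i$ is even, and the values are exchanged when $i$ is odd. In particular $\beta_i\le H_i$, as the next layer requires. By Proposition 3.1, the through union pays $\beta_q$. ∎

**Theorem 3.2.** *Let $G$ be a tree with $\ell\ge3$ terminals, and let $\delta>0$. There is a problem on a subdivision of $G$, with a through union, in which an alliance of two unions satisfies*
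$$\nu_\alpha(P^*)>(\ell-1-\delta)\,\nu_A(P).$$

*Proof.* Subdivide $G$ so that each of the $\ell$ stretches ending at a terminal has more than $q$ sections. Let $K_i$ consist of all sections except the outermost $q-i$ of each such stretch. Form the layered problem with $m_i=\ell$ and $k_i=k$ for all $i$. Its routes are connected.

Choose $k$ so that $\gamma=\ell k/(k+1)-1$ exceeds both $1$ and $\ell-1-\delta$. For even $q$, Proposition 3.2 gives
$$\frac{\nu_\alpha(P^*)}{\nu_A(P)}=\frac{2+\gamma+\dots+\gamma^q}{3+\gamma+\dots+\gamma^{q-1}},$$
which tends to $\gamma$ as $q\to\infty$. ∎

We now drop all restrictions on the shape of the routes.

**Theorem 3.3.** *In a generalized highway problem with $n$ unions, one of which is a through union, every alliance satisfies*
$$\nu_\alpha(P^*)\le\frac n2\,\nu_A(P).$$
*There are such problems in which an alliance of two unions has $\nu_\alpha(P^*)/\nu_A(P)\ge n/2-O(\sqrt n)$.*

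*Proof.* We keep the notation of the proof of Theorem 3.1.

Suppose first that $r\notin A$. The set $W$ has slack at most $p$, and each of the at most $n-3$ unions in $M[W]\setminus A$ pays at most $p$. Hence $C(W)\le(n-1)p$. Since $p^*\le s^*(T_\alpha)\le C(T_\alpha)-p^*$, we get $p^*\le(n-1)p/2$.

Suppose next that $r\in A$, and put $O=M\setminus A$. For each $j\in O$, choose a set attaining $\rho_y(T_j)$, and let $Y$ be the union of these sets. Subadditivity gives $C(Y)-y(O)=s_y(Y)\le y(O)$. Therefore $x(O)\le C(Y)\le2y(O)$. As $x_j\le\nu_r(P)\le p$ for all $j\in O$,
$$p^*=p+x(O)-y(O)\le p+\frac{x(O)}2\le\frac n2\,p.$$

For the lower bound, take $q=2$, $k_1=k_2=1$, $m_1=\lfloor\sqrt n\rfloor$ and $m_2=n-2-m_1$. Then $\gamma_i=m_i/2-1$, and Proposition 3.2 gives the ratio
$$\frac{2+\gamma_1+\gamma_1\gamma_2}{3+\gamma_1}=\frac n2-O(\sqrt n).\qquad∎$$

## 4. An application to a highway with two vehicle classes

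Gómez-Rodríguez et al. (2024) model vehicle classes by dividing each section into levels. With two classes, light vehicles use level 0 and heavy vehicles use levels 0 and 1. The following constructed example shows that this suffices to make an alliance harmful on a line, even when each union is a single trip.

The highway has five consecutive sections $t_1,\dots,t_5$, with level 0 costs $3330$, $1800$, $200$, $1800$ and $3330$. Level 1 costs $1800$ on $t_3$, which may be thought of as a bridge, and nothing elsewhere. Table 1 lists the 47 trips.

| Trips | Number | Nucleolus, before | Nucleolus, after | Owen, before | Owen, after |
|---|---:|---:|---:|---:|---:|
| Light, $t_2$ to $t_3$ | 9 | 190 | 200 | 68.54 | 68.63 |
| Light, $t_3$ to $t_4$ | 9 | 190 | 200 | 68.54 | 68.63 |
| Heavy, $t_3$ | 9 | 190 | 200 | 68.54 | 68.63 |
| Heavy, $t_1$ to $t_4$ | 9 | 370 | 353 | 530.11 | 530.20 |
| Heavy, $t_2$ to $t_5$ | 9 | 370 | 353 | 530.11 | 530.20 |
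| $z$: light, $t_3$ | 1 | 100 | | 4.26 | |
| $r$: heavy, $t_1$ to $t_5$ | 1 | 370 | | 863.11 | |
| **$z$ and $r$ together** | | **470** | **506** | **867.37** | **863.20** |

*Table 1. Payment per trip before and after the alliance of $z$ and $r$.*

After the subsections of zero cost are discarded, this is the layered problem with $(m_1,k_1)=(3,9)$ and $(m_2,k_2)=(2,9)$, scaled by $100$. Here $\gamma_1\gamma_2=1.7\cdot0.8=1.36>1$.

When $z$ stops paying separately, each of the 27 trips in the first layer pays $10$ more. Together they replace its payment of $100$ by $270$. The 18 trips in the second layer then pay $17$ less each, or $306$ in total. The outsiders thus contribute $36$ less than before, and the alliance covers the difference. By continuity, the alliance remains harmful if the zero costs are replaced by small positive ones.

## 5. Conclusions

With connected routes and a through union, the nucleolus gives unions on a line the same guarantee as the Owen value: an alliance never raises their total payment. On a tree with $\ell$ terminals, the worst factor over all subdivisions, costs and unions lies between $\ell-1$ and $2\ell-3$. With a through union and arbitrary routes, the worst factor for $n$ unions is asymptotic to $n/2$. The guarantee for lines can fail with one junction or with a second class of vehicles, whereas that of the Owen value survives both.

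We leave two questions open. The first is whether $\ell-1$ is the exact worst factor on every tree. The second is whether the result for lines holds without a through union, in which case Proposition 3.1 no longer applies.
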